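\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\defname}{}
\newtheorem*{innerdef}{\defname}
\newenvironment{definition}[1]{\renewcommand{\defname}{#1}\begin{innerdef}}{\end{innerdef}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Order-Independent Elimination and Stable Group Values\\ in Coalitional Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of players can be assessed by eliminating its members in turn and aggregating the values they have when they leave. Kępczyński and Skibski took the aggregate to be the sum and obtained the Union Shapley value. We ask which other aggregations are possible, and why groups should be assessed in this way at all. Our results concern values defined on all finite games with real worths.

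First, we classify the efficient values for which elimination is order-independent under some continuous, strictly increasing aggregation rule. They are Shapley values computed in player-specific, possibly nonlinear scales, with either discount factors or constant pairwise offsets. The resulting value of each group is unique up to an increasing transformation. The same family consists of all efficient values that are consistent in the sense of Hart and Mas-Colell and are continuous and strictly monotone on two-player games. No linearity, covariance or symmetry is assumed.

Second, we derive sequential elimination from \emph{stability}: the players can always be split between two games so that no group would have a higher value on the other side. The Union Shapley value is the only stable group value that is efficient on singletons and gives each group its worth in additive games. If the last condition is replaced by continuity and strict monotonicity in the worth of the grand coalition, exactly its rescaled versions remain.
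\end{abstract}

\section{Introduction}

Values of coalitional games are used to assess voters, nodes of networks and features of predictive models. Decisions based on these assessments often concern whole groups. One can add the values of the members, or merge the members into one player~\cite{Marichal}. Kępczyński and Skibski~\cite{KS} studied a third method, \emph{sequential elimination}: record the value of a member, delete her from the game, repeat, and add the recorded numbers. For the Shapley value the total does not depend on the order, and they named it the \emph{Union Shapley value}.

Their work leaves two questions open. The first concerns addition. If the recorded numbers are combined in another way, other values may become order-independent, and the Shapley value might acquire very different extensions. The second concerns the method itself. Their axioms of Potential and Balanced Contributions already contain its additive form. Their remaining characterization assumes linearity and postulates that all groups are equal in a unanimity game. It is therefore unclear what is lost if groups are assessed differently. The following example shows one loss.

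\begin{example}\label{ex:intro}
Players $A$ and $B$ are to be assigned to two projects. In the first, each produces $0$ alone, and together they produce $6$. In the second, any non-empty team produces $4$. Individuals are assessed by the Shapley value. A player or a group is relocated whenever its value would be higher in the other project.

If both players are in the first project, one of them moves, as $4>3$. The other follows, as $2>0$. Under the sum and merge methods the pair now has value $4$, against $6$ in the first project, so it moves back. Thus every assignment is rejected.

Sequential elimination gives the pair $3+0=3$ in the first project and $2+4=6$ in the second. Under this assessment, the assignment of both players to the second project is stable.
\hfill $\lrcorner$
\end{example}

We answer both questions for values defined on all games.

For the first, we allow any continuous and strictly increasing aggregation rule, even one that depends on the names and the order of the players. We prove that an efficient value is order-independent under such a rule if and only if it is a \emph{scaled Shapley value}. This means that each payoff, measured in a scale specific to the player, is a marginal contribution to a potential, possibly with discounts or constant offsets. The aggregation rule affects the value of a group only through an increasing transformation.

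The same theorem describes the values that satisfy the consistency axiom of Hart and Mas-Colell~\cite{HM}. Classical results on this axiom fix the two-player rule or require it to be covariant. We require only that it be continuous, and that a player's payoff strictly increase with her own worth and with the joint worth. For anonymous rules that pay players their own worths in additive games, continuity alone suffices.

For the second question, we show that the failure in Example~\ref{ex:intro} is general. The Union Shapley value is the only group value that is efficient on singletons, gives groups their worths in additive games, and always admits a stable assignment. These three axioms mention neither elimination nor a potential, and they include no linearity, symmetry or continuity. We also describe all stable group values that are efficient on singletons, continuous and strictly increasing in the worth of the grand coalition. Table~\ref{tab:summary} lists the results.

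\begin{table}[t]
\centering
\begin{tabular}{p{6.3cm}p{5.2cm}l}
\toprule
Assumptions & Values obtained & Result\\
\midrule
Efficiency, order-independence under some aggregation rule & scaled Shapley values & Theorem~\ref{thm:class}\\[2pt]
Efficiency, Regularity, HM-Consistency & scaled Shapley values & Theorem~\ref{thm:class}\\
\midrule
Singleton-Efficiency, Additive Game, Stability & the Union Shapley value & Theorem~\ref{thm:union}\\[2pt]
Singleton-Efficiency, Continuity, Responsiveness, Stability & pure scaled Union values, up to continuous increasing transformations & Theorem~\ref{thm:stable}\\
\bottomrule
\end{tabular}
\caption{Characterizations of player values (top) and group values (bottom) on the domain of all games.}
\label{tab:summary}
\end{table}

\medskip
\textbf{Related work.}
Myerson~\cite{Myerson} and Hart and Mas-Colell~\cite{HM} characterized the Shapley value by balanced contributions, by a potential and by consistency. The latter paper also derives the weighted Shapley values from consistency together with efficiency, covariance and monotonicity on two-player games. This is the closest predecessor of Theorem~\ref{thm:class}. Calvo and Santos~\cite{CS} showed that any value with a potential is the Shapley value of a modified game. Kucharczuk and Skibski~\cite{KuS} carried the additive group theory of~\cite{KS} over to network centralities.

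Several members of our family are known. They include the discounted Shapley values~\cite{Joosten,DR} and the egalitarian solutions~\cite{KalaiSamet} of games whose payoffs are converted into utilities. Ortmann's proportional value~\cite{Ortmann} uses a logarithmic scale on games with positive worths. Our contribution is the converse: under the stated assumptions, nothing lies outside the family. Young's equal sacrifice theorem~\cite{Young} is a result of the same kind for taxation problems. Our construction of scales adapts the method of standard sequences from measurement theory~\cite{KLST}.

It is well known that potentials give equilibria with respect to individual moves~\cite{MS}. Chen et al.~\cite{CRV} and Gopalakrishnan et al.~\cite{GMW} proved a converse. If players choose sets of resources and add up their shares, then only generalized weighted Shapley values guarantee a pure Nash equilibrium. Like them, we obtain necessary conditions from games without equilibria. In our setting shares are never added across projects, and the unknown is the assessment of groups. Pycia~\cite{Pycia} characterized sharing rules that guarantee core-stable partitions, where a group moves only if each member gains.

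\section{Preliminaries}

Players are positive integers. A \emph{game} $(N,v)$ consists of a finite set of players $N$ and an arbitrary function $v:2^N\to\R$ with $v(\emptyset)=0$. Its restriction to $T\subseteq N$ is denoted by $(T,v)$. We write $N-i$ for $N\setminus\{i\}$. A game is \emph{additive} if $v(S)=\sum_{i\in S}v(\{i\})$ for all $S$.

A \emph{player value} $\psi$ assigns a number $\psi_i(N,v)$ to every player of every game. It is \emph{efficient} if $\sum_{i\in N}\psi_i(N,v)=v(N)$ always holds. For distinct $i,j\in N$, we call
\[
(a,b,x,y)=\bigl(\psi_i(N-j,v),\ \psi_j(N-i,v),\ \psi_i(N,v),\ \psi_j(N,v)\bigr)
\]
an \emph{$(i,j)$-square} of $\psi$. The Shapley value $SV$~\cite{Shapley} is the only efficient value whose squares all satisfy $x-a=y-b$~\cite{Myerson}.

Let $\psi$ be efficient. Consider the game on $\{i,j\}$ with worths $v(\{i\})=a$, $v(\{j\})=b$ and $v(\{i,j\})=w$. We denote the payoff of $i$ in this game by $X_{ij}(a,b,w)$. The \emph{path}
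\[
\Gamma_{ij}(a,b)=\{(X_{ij}(a,b,w),X_{ji}(b,a,w)):w\in\R\}
\]
has exactly one point with each coordinate sum $w$. If $(x,y)\in\Gamma_{ij}(a,b)$, then $(a,b,x,y)$ is a square.

\begin{definition}{Regularity}
An efficient value is \emph{regular} if every $X_{ij}(a,b,w)$ is continuous, and strictly increasing in $a$ and in $w$.
\end{definition}

By efficiency, $X_{ij}$ is then strictly decreasing in $b$. Both coordinates strictly increase along every path.

For non-empty $S\subseteq N$, the \emph{reduced game} $(S,v_S)$ records what a coalition keeps after cooperating with $N\setminus S$ and paying those players their values:
\[
v_S(T)=\sum_{i\in T}\psi_i\bigl(T\cup(N\setminus S),v\bigr).
\]

\begin{definition}{HM-Consistency}
An efficient value $\psi$ is \emph{HM-consistent}~\cite{HM} if $\psi_i(S,v_S)=\psi_i(N,v)$ for all games $(N,v)$ and all $i\in S\subseteq N$. It is \emph{pairwise consistent} if this holds whenever $|S|=2$.
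\end{definition}

Pairwise consistency says exactly that $(x,y)\in\Gamma_{ij}(a,b)$ for every $(i,j)$-square $(a,b,x,y)$.

\subsection{Group Values}

A \emph{group value} $\varphi$ assigns a number $\varphi_S(N,v)$ to every non-empty $S\subseteq N$ in every game. It \emph{extends} the player value $\psi_i=\varphi_{\{i\}}$, and it satisfies \emph{Singleton-Efficiency} if this player value is efficient.

There is a unique function $P$ on games with $P(\emptyset,v)=0$ and $SV_i(N,v)=P(N,v)-P(N-i,v)$~\cite{HM}. The Union Shapley value~\cite{KS} is
\[
US_S(N,v)=P(N,v)-P(N\setminus S,v).
\]

\section{Sequential Extension under Arbitrary Aggregation}

Let $\pi=(i_1,\dots,i_m)$ be an ordering of a group $S\subseteq N$. Eliminating the group in this order produces the numbers
\[
z_l=\psi_{i_l}(N\setminus\{i_1,\dots,i_{l-1}\},v),\qquad l=1,\dots,m.
\]

\begin{definition}{Sequential extension}
An \emph{aggregation rule} $A$ assigns to every sequence $\pi$ of $m\ge2$ distinct players a continuous function $A_\pi:\R^m\to\R$ that is strictly increasing in each argument. A group value $\varphi$ is the \emph{sequential extension of $\psi$ under $A$} if it extends $\psi$ and $\varphi_S(N,v)=A_\pi(z_1,\dots,z_m)$ for every game, every group $S$ with $|S|\ge2$ and every ordering $\pi$ of $S$.
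\end{definition}

When every $A_\pi$ is the sum, this is the definition from~\cite{KS}. In that case the Shapley value is the only efficient value with such an extension.

\begin{example}\label{ex:squares}
Let $v(\{1\})=0$, $v(\{2\})=4$ and $v(\{1,2\})=8$. The Shapley value is $(2,6)$. Suppose that an efficient value pays $(3,5)$ instead. The two orders of elimination produce $(3,4)$ and $(5,0)$. The sums differ, but the sums of squares agree.
\hfill $\lrcorner$
\end{example}

\subsection{Scaled Shapley values}

A \emph{scale} is a continuous, strictly increasing function from $\R$ to $\R$. It need not be onto. A \emph{system of parameters} consists of scales $u_i$, \emph{discounts} $\alpha_i>0$ and \emph{offsets} $c_{ij}=-c_{ji}$, such that all offsets equal $0$ or all discounts equal $1$. If both conditions hold, the system is \emph{pure}.

\begin{definition}{Scaled Shapley value}
An efficient value $\psi$ is a \emph{scaled Shapley value} if there are a system of parameters and a function $P$ on games, with $P(\emptyset,v)=0$, such that
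\begin{equation}\label{eq:pot}
u_i(\psi_i(N,v))=P(N,v)-\alpha_iP(N-i,v)+\tfrac12\sum_{j\in N-i}c_{ij}
\end{equation}
for all $(N,v)$ and $i\in N$. It is \emph{pure} if the system can be chosen pure.
\end{definition}

Pure systems with linear scales give the weighted Shapley values. Identity scales with a common discount give the discounted Shapley values. The pure system with $u_i(x)=x|x|$ gives the payoffs $(3,5)$ of Example~\ref{ex:squares}.

\begin{proposition}\label{prop:exist}
A system of parameters defines at most one scaled Shapley value. It does define one if it is pure or if all its scales are onto. The function $P(N,v)$ is continuous in $v$ and strictly increasing in $v(N)$.
\end{proposition}

Proofs not given in the text are in the appendix.

For a system of parameters, let
\begin{equation}\label{eq:L}
L_\pi(z_1,\dots,z_m)=\sum_{l=1}^m\alpha_{i_1}\cdots\alpha_{i_{l-1}}\,u_{i_l}(z_l)-\tfrac12\sum_{l<l'}c_{i_li_{l'}}.
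\end{equation}
By~\eqref{eq:pot}, this sum telescopes along every order of elimination to
\begin{equation}\label{eq:U}
U_S(N,v)=P(N,v)-\Bigl(\prod_{i\in S}\alpha_i\Bigr)P(N\setminus S,v)+\tfrac12\sum_{i\in S,\,j\in N\setminus S}c_{ij}.
\end{equation}
We call $U$ the \emph{scaled Union value}. For the pure system with identity scales, $U=US$. Comparing the two orders of a pair shows that every $(i,j)$-square satisfies
\begin{equation}\label{eq:bc}
u_i(x)-u_j(y)=\alpha_ju_i(a)-\alpha_iu_j(b)+c_{ij}.
\end{equation}

Our first main result states that there is no other way to obtain order-independence.

\begin{theorem}\label{thm:class}
For an efficient player value $\psi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\psi$ has a sequential extension under some aggregation rule;
\item[(b)] $\psi$ is regular and pairwise consistent;
\item[(c)] $\psi$ is regular and HM-consistent;
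\item[(d)] $\psi$ is a scaled Shapley value.
\end{enumerate}
\end{theorem}

The difficult implication is from (b) to (d). We use a small change in the worth of a third player as a common unit, and count how many such units fit into an interval of worths. This produces the scales. In these scales, three-player games force every path to be a straight line.

Regularity cannot simply be dropped. For example, equal division is HM-consistent, but it ignores individual worths and is not a scaled Shapley value.

Once $\psi$ is fixed, the aggregation rule has no ordinal effect on the assessment of a group.

\begin{theorem}\label{thm:group}
Let $\varphi$ be a sequential extension of a scaled Shapley value under any aggregation rule. For every group $S$ there is a continuous, strictly increasing function $h_S$ such that $\varphi_S(N,v)=h_S(U_S(N,v))$ in all games with $S\subseteq N$.
\end{theorem}

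In particular, every sequential extension of the Shapley value has the form $h_S(US_S)$.

\subsection{Anonymous values}

If the two-player rule ignores names and respects additive games, monotonicity follows from the other assumptions.

\begin{theorem}\label{thm:anon}
Let $\psi$ be efficient. Suppose that all $X_{ij}$ equal one continuous function $X$, and that $X(a,b,a+b)=a$ for all $a,b$. Then $\psi$ is HM-consistent if and only if it is a pure scaled Shapley value in which all players have the same scale.
\end{theorem}

\section{Stable Group Values}

We now consider arbitrary group values, with no assumed link between a group and its members.

Take two games $(N,v)$ and $(N,\bar v)$, called \emph{projects}. An \emph{assignment} places a set $T\subseteq N$ in the first project and $N\setminus T$ in the second. A non-empty group $S\subseteq T$ \emph{gains by moving} if
\[
\varphi_S\bigl((N\setminus T)\cup S,\bar v\bigr)>\varphi_S(T,v).
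\]
The definition for $S\subseteq N\setminus T$ is symmetric. An assignment is \emph{stable} if no group gains by moving.

\begin{definition}{Stability}
A group value satisfies \emph{Stability} if every pair of games on the same set of players has a stable assignment.
\end{definition}

A group is judged here by its own assessment, and its members need not gain individually. Stability thus asks that the assessments of different groups never reject all assignments between them.

\begin{proposition}\label{prop:suff}
Let $U$ be a pure scaled Union value. If every $\varphi_S$ is a strictly increasing function of $U_S$, then $\varphi$ satisfies Stability.
\end{proposition}

\begin{proof}
By~\eqref{eq:U}, a group gains by moving exactly when its move increases $P(T,v)+P(N\setminus T,\bar v)$. An assignment that maximizes this sum is stable.
\end{proof}

The same argument shows that, for any number of projects, every sequence of gainful moves ends.

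\subsection{Axiomatization of the Union Shapley value}

The following axiom holds for the sum and merge extensions of the Shapley value, and for all group semivalues of~\cite{KS}.

\begin{definition}{Additive Game}
A group value $\varphi$ satisfies \emph{Additive Game} if $\varphi_S(N,v)=v(S)$ for every additive game $(N,v)$ and non-empty $S\subseteq N$.
\end{definition}

\begin{theorem}\label{thm:union}
A group value satisfies Singleton-Efficiency, Additive Game and Stability if and only if it is the Union Shapley value.
\end{theorem}

The proof pairs a game with a mirror image, chosen so that all assignments have the same total potential. Small perturbations of the mirror image leave only one candidate for a stable assignment. Each perturbation therefore yields an inequality for $\varphi_S$, and together these inequalities determine it.

The result carries over to other semivalues. Recall that the \emph{dividends} $\Delta_v$ are defined by $v(S)=\sum_{\emptyset\ne T\subseteq S}\Delta_v(T)$.

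\begin{corollary}\label{cor:semi}
Let $\psi_i(N,v)=\sum_{T\subseteq N,\,i\in T}p_{|T|}\Delta_v(T)$, where $p_1=1$ and all $p_t>0$. The sequential extension of $\psi$ under addition is its only extension that satisfies Additive Game and Stability.
\end{corollary}

The axioms of Theorem~\ref{thm:union} are independent. The sum of Shapley values violates only Stability. Doubling $US_S$ for all $|S|\ge2$ violates only Additive Game. The sequential extension of the Banzhaf value ($p_t=2^{1-t}$) violates only Singleton-Efficiency.

\subsection{The class of stable group values}

Finally, we replace Additive Game with two qualitative conditions.

\begin{definition}{Continuity and Responsiveness}
A group value $\varphi$ satisfies \emph{Continuity} if every $\varphi_S(N,v)$ is continuous in $v$. It satisfies \emph{Responsiveness} if every $\varphi_S(N,v)$ strictly increases when $v(N)$ increases and the other worths stay fixed.
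\end{definition}

\begin{theorem}\label{thm:stable}
A group value $\varphi$ satisfies Singleton-Efficiency, Continuity, Responsiveness and Stability if and only if it extends a pure scaled Shapley value and every $\varphi_S$ is a continuous, strictly increasing function of the corresponding $U_S$.
\end{theorem}

Under these axioms, then, each group is assessed by eliminating its members and adding their rescaled values, up to an increasing transformation.

\section{Conclusions}

We classified the efficient values that admit order-independent elimination under a continuous, strictly increasing aggregation rule. They are exactly the regular HM-consistent values. We also showed that Stability, together with two normalizations, forces the Union Shapley value.

Our proofs use the whole domain of games, including negative and non-monotone ones. They do not determine the stable group values on monotone or convex games. It also remains open to classify HM-consistent values that are only weakly monotone, a class that includes equal division.

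\appendix

\section{Two-Player Rules of Consistent Values}

In this section $\psi$ is efficient, regular and pairwise consistent. Our goal is to derive~\eqref{eq:bc}. The labels $1,2,3$ stand for any three distinct players.

A triple of paths, for the pairs $(1,2)$, $(2,3)$ and $(3,1)$, is \emph{compatible} if for every $w$ there is $x\in\R^3$ with coordinate sum $w$ such that $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_1)$ lie on the respective paths. One path is \emph{weakly (strictly) to the right} of another if its first coordinate is weakly (strictly) larger at every coordinate sum.

A \emph{configuration} consists of numbers $a_1,a_2,a_3$ and a point $(p_{ij},p_{ji})\in\Gamma_{ij}(a_i,a_j)$ for each of the three pairs. Its \emph{upper paths} are
\[
\Gamma_{12}(p_{13},p_{23}),\qquad\Gamma_{23}(p_{21},p_{31}),\qquad\Gamma_{31}(p_{32},p_{12}).
\]

\begin{lemma}\label{lem:cube}
(i) The upper paths of every configuration are compatible. This does not require regularity.

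(ii) If two triples are compatible, and each path of the second is weakly to the right of its counterpart in the first, then none is strictly to the right.
\end{lemma}

\begin{proof}
(i) Apply pairwise consistency to the game with $v(\{i\})=a_i$, $v(\{i,j\})=p_{ij}+p_{ji}$ and $v(\{1,2,3\})=w$.

(ii) Let $x$ and $x'$ witness the two compatibilities at $w=0$. Suppose $x'_j\ge x_j$, where $(i,j)$ is one of the three pairs. Let $(s,t)$ be the point of the first path with sum $x'_i+x'_j$. Then $s\le x'_i$, so $t\ge x'_j\ge x_j$ and hence $s\ge x_i$. Thus $x'_i\ge x_i$, strictly if the second path is strictly to the right.

Since the sums are equal, $x'_j\ge x_j$ for some $j$. Going around the cycle gives $x'\ge x$ in every coordinate. Hence $x'=x$, and no strict inequality can occur.
\end{proof}

\begin{lemma}\label{lem:meet}
If $\Gamma_{13}(a_1,a_3)$ meets $\Gamma_{13}(a'_1,a'_3)$ and $\Gamma_{23}(a_2,a_3)$ meets $\Gamma_{23}(a'_2,a'_3)$, then $\Gamma_{12}(a_1,a_2)=\Gamma_{12}(a'_1,a'_2)$.
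\end{lemma}

\begin{proof}
Take $(p_{12},p_{21})\in\Gamma_{12}(a_1,a_2)$ and $(p'_{12},p'_{21})\in\Gamma_{12}(a'_1,a'_2)$ with equal sums. Complete both to configurations using the two meeting points. If they differ, we may assume $p'_{21}>p_{21}$ and $p'_{12}<p_{12}$. Passing to the primed configuration keeps the first upper path and moves the other two strictly to the right. This contradicts Lemma~\ref{lem:cube}.
\end{proof}

\begin{lemma}\label{lem:scales}
There are scales $g_i$ and continuous functions $F_{ij}$, strictly increasing in the first argument, such that $X_{ij}(a,b,w)=F_{ij}(g_i(a)-g_j(b),w)$ for all $i\ne j$.
\end{lemma}

\begin{proof}
By a \emph{level} we mean a level set of $X_{ij}(\cdot,\cdot,w)$. Two points of a level are ordered in the same way in both coordinates. The intermediate value theorem gives the following property.
\begin{itemize}
\item[($*$)] Let $(a,b)$ lie on a level and let $J$ be a neighborhood of $b$. For every $a'$ close enough to $a$, the level contains a point $(a',b')$ with $b'\in J$.
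\end{itemize}

\emph{Step 1: a common unit.}
For each player $m\ge2$, compactness gives $\delta_m>0$ such that
\[
X_{im}(a,\delta_m,0)<X_{im}(a,0,0)<X_{im}(a+1/m,\delta_m,0)\quad\text{for all }i<m,\ |a|\le m.
\]
Define $\tau_{i,m}(a)\in(a,a+1/m)$ by $X_{im}(\tau_{i,m}(a),\delta_m,0)=X_{im}(a,0,0)$. This map is continuous and strictly increasing on $[-m,m]$. The paths $\Gamma_{im}(a,0)$ and $\Gamma_{im}(\tau_{i,m}(a),\delta_m)$ meet, so Lemma~\ref{lem:meet} gives
\begin{equation}\label{eq:clock}
X_{ij}(\tau_{i,m}(a),\tau_{j,m}(b),w)=X_{ij}(a,b,w)
\end{equation}
for distinct $i,j<m$, all $a,b\in[-m,m]$ and all $w$.

\emph{Step 2: counting units.}
For $s\le t$ and large $m$, let $n_{i,m}[s,t]$ be the largest $l\ge0$ such that the $l$-th iterate of $\tau_{i,m}$ takes $s$ to a point at most $t$. It is finite because $\tau_{i,m}$ has no fixed point. If $s<t$, it tends to infinity with $m$. Monotonicity of $\tau_{i,m}$ gives
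\begin{equation}\label{eq:add}
0\le n_{i,m}[r,t]-n_{i,m}[r,s]-n_{i,m}[s,t]\le1\qquad(r\le s\le t).
\end{equation}
Let $(a,b)$ and $(a',b')$ lie on one level, with $a\le a'$. By~\eqref{eq:clock}, the iterates of $(a,b)$ stay on this level. They therefore pass $a'$ and $b'$ at the same step, and
\begin{equation}\label{eq:count}
n_{i,m}[a,a']=n_{j,m}[b,b']\quad\text{for all large }m.
\end{equation}

\emph{Step 3: the limit.}
Let $K$ and $J$ be non-degenerate compact intervals, and let $i\ne j$. Fix $b$ in the interior of $J$. By ($*$) and~\eqref{eq:count}, applied to a level through $(a,b)$, every $a\in K$ is interior to an interval whose count for $i$ is at most $n_{j,m}J$ for large $m$. A finite cover and~\eqref{eq:add} give $n_{i,m}K\le C(n_{j,m}J+1)$, with $C$ independent of $m$. Passing through another player gives the same bound for $i=j$. Hence the counts of any two non-degenerate intervals are eventually within constant factors of each other.

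Take the limit of $n_{i,m}[s,t]/n_{1,m}[0,1]$ along a fixed non-principal ultrafilter on the indices $m$. For $s<t$ the limit is finite and positive, and by~\eqref{eq:add} it is additive over adjacent intervals. So it equals $g_i(t)-g_i(s)$ for a strictly increasing function $g_i$. By~\eqref{eq:count}, $g_i(a)-g_j(b)$ is constant on every level.

To see that $g_i$ is continuous at $a$, choose a continuity point $b$ of the monotone function $g_j$. Then apply ($*$) at $(a,b)$ with an arbitrarily small $J$.

\emph{Step 4: the representation.}
A non-empty set $\{(a,b):g_i(a)-g_j(b)=\theta\}$ is the graph of a continuous function on an interval. By ($*$), near each of its points this graph coincides with the level through that point. Hence $X_{ij}(\cdot,\cdot,w)$ is locally constant on the graph, and therefore constant. This defines $F_{ij}(\theta,w)$. Continuity and strict monotonicity follow by varying $a$ with $b$ fixed.
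\end{proof}

We will use two elementary facts about continuous functions on open intervals.
\begin{itemize}
\item[(F1)] Suppose every point has a neighborhood on which $k(x+\delta)-k(x)$ is independent of $x$ for all small $\delta>0$. Then $k$ is affine. Indeed, $k$ locally satisfies the midpoint equation.
\item[(F2)] Suppose $k_1(a_1-a_2)+k_2(a_2-a_3)+k_3(a_3-a_1)$ is constant on a product of open intervals. Then the three functions are affine, with a common slope, on the ranges of their arguments. Indeed, increasing $a_1$ by $\delta$ equates an increment of $k_1$ with an increment of $k_3$ that does not involve $a_2$. Now apply (F1) and permute cyclically.
\end{itemize}

\begin{lemma}\label{lem:bc}
There is a system of parameters such that every square of $\psi$ satisfies~\eqref{eq:bc}.
\end{lemma}

\begin{proof}
In Steps 1--3, we replace every individual worth or payoff $z$ of player $i$ by $g_i(z)$ and keep the same letters. By Lemma~\ref{lem:scales}, a path then depends only on $\theta=a-b$. We denote it by $\Gamma_{ij}[\theta]$. It is the graph of an increasing homeomorphism between open intervals, and it moves strictly to the right as $\theta$ increases. The upper paths of a configuration have the parameters
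\[
\eta_{12}=p_{13}-p_{23},\qquad\eta_{23}=p_{21}-p_{31},\qquad\eta_{31}=p_{32}-p_{12}.
\]

\emph{Step 1: paths are straight.}
Fix a configuration and a small $\delta>0$. Slide its three points along their paths as follows:
\begin{itemize}
\item increase $p_{32}$ by $\delta$, so that $p_{23}$ increases by some $\delta'$;
\item increase $p_{13}$ by $\delta'$, so that $p_{31}$ increases by some $\delta''$;
\item increase $p_{12}$ by $\delta$, so that $p_{21}$ increases by some $d$.
\end{itemize}
The parameters $\eta_{12}$ and $\eta_{31}$ are unchanged. By Lemma~\ref{lem:cube}, so is $\eta_{23}$, which means $d=\delta''$. But $\delta''$ does not depend on the position of $(p_{12},p_{21})$ on its path. By (F1), that path is straight.

Let $s_{ij}(\theta)>0$ be the slope of $\Gamma_{ij}[\theta]$. It is continuous in $\theta$. The three slopes above are $\delta''/\delta$, $\delta/\delta'$ and $\delta'/\delta''$, so
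\begin{equation}\label{eq:slopes}
s_{12}(a_1-a_2)\,s_{23}(a_2-a_3)\,s_{31}(a_3-a_1)=1.
\end{equation}

\emph{Step 2: the paths of a pair are parallel.}
By~\eqref{eq:slopes} and (F2), the three functions $\log s_{ij}$ are affine with a common slope $\lambda$, and their constant terms sum to zero. The slopes of a compatible triple also multiply to $1$, as one sees by comparing its witnesses at $w=0$ and $w=1$. Applying this to the upper paths gives
\[
0=\lambda(\eta_{12}+\eta_{23}+\eta_{31})=\lambda\bigl((p_{21}-p_{12})+(p_{32}-p_{23})+(p_{13}-p_{31})\bigr).
\]
If $\lambda\ne0$, then $p_{21}-p_{12}$ is constant along every path. This gives $s_{12}\equiv1$ and so $\lambda=0$, a contradiction. Hence all $s_{ij}$ are constant.

By~\eqref{eq:slopes} and $s_{ji}=1/s_{ij}$, there are $\beta_i>0$ with $s_{ij}=\beta_i/\beta_j$ for all pairs. The points $(x,y)$ of $\Gamma_{ij}[\theta]$ therefore satisfy
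\begin{equation}\label{eq:line}
\beta_ix-\beta_jy=k_{ij}(\theta),
\end{equation}
where $k_{ij}$ is continuous and strictly increasing.

\emph{Step 3: the functions $k_{ij}$ are affine.}
Compatibility and~\eqref{eq:line} give, in every configuration,
\begin{equation}\label{eq:top}
k_{12}(\eta_{12})+k_{23}(\eta_{23})+k_{31}(\eta_{31})=0.
\end{equation}
Sliding $(p_{12},p_{21})$ by $(\delta/\beta_1,\delta/\beta_2)$ shows that
\[
k_{23}(\eta_{23}+\delta/\beta_2)-k_{23}(\eta_{23})=k_{31}(\eta_{31})-k_{31}(\eta_{31}-\delta/\beta_1).
\]
Sliding $(p_{31},p_{13})$ moves $\eta_{23}$ through an open interval and leaves the right-hand side unchanged. The values of $\eta_{23}$ over all configurations form an open interval, because configurations are continuously parametrized by $\R^6$. By (F1), $k_{23}$ is affine on this interval, with some slope $\kappa_{23}>0$.

The same holds for the other two pairs. The last display gives $\kappa_{23}/\beta_2=\kappa_{31}/\beta_1$. Together with its cyclic versions, this yields $\kappa_{ij}=\kappa\beta_i\beta_j$ for some $\kappa>0$.

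Substitute these affine expressions into~\eqref{eq:top} and regroup. It follows that
\[
\beta_3(\beta_1p_{12}-\beta_2p_{21})+\beta_1(\beta_2p_{23}-\beta_3p_{32})+\beta_2(\beta_3p_{31}-\beta_1p_{13})
\]
is the same in all configurations. By~\eqref{eq:line}, this quantity equals
\[
\beta_3k_{12}(a_1-a_2)+\beta_1k_{23}(a_2-a_3)+\beta_2k_{31}(a_3-a_1).
\]
By (F2), each $k_{ij}$ is affine on its whole domain, so $k_{ij}(\theta)=\kappa\beta_i\beta_j\theta+c_{ij}$. Triples of players that share a pair have the same $\kappa$. Hence $\kappa$ is common to all pairs.

\emph{Step 4: the parameters.}
Return to the original coordinates, and put $u_i=\beta_ig_i$ and $\alpha_i=\kappa\beta_i$. By pairwise consistency, \eqref{eq:line} says that every square satisfies~\eqref{eq:bc}. Exchanging $i$ and $j$ gives $c_{ji}=-c_{ij}$.

Add~\eqref{eq:bc} over the pairs $(1,2)$, $(2,3)$ and $(3,1)$ in a three-player game. The left-hand sides cancel, leaving
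\[
c_{12}+c_{23}+c_{31}=\alpha_3\bigl(u_1(p_{12})-u_2(p_{21})\bigr)+\alpha_1\bigl(u_2(p_{23})-u_3(p_{32})\bigr)+\alpha_2\bigl(u_3(p_{31})-u_1(p_{13})\bigr).
\]
Apply~\eqref{eq:bc} to each bracket. The terms $u_i(a_i)$ cancel, and we obtain
\begin{equation}\label{eq:cocycle}
(1-\alpha_3)c_{12}+(1-\alpha_1)c_{23}+(1-\alpha_2)c_{31}=0.
\end{equation}
If all discounts equal $1$, we are done. Otherwise fix $m$ with $\alpha_m\ne1$. Adding a constant $d_i$ to each $u_i$ changes $c_{ij}$ by $(1-\alpha_j)d_i-(1-\alpha_i)d_j$. Choose $d_m=0$ and $d_i=-c_{im}/(1-\alpha_m)$ for $i\ne m$. All new offsets $c_{im}$ vanish. Equation~\eqref{eq:cocycle} for the triple $i,j,m$ then shows that all the others vanish too.
\end{proof}

\section{Omitted Proofs}

\subsection*{Proof of Proposition~\ref{prop:exist}}

\begin{proof}
We use induction on $|N|$. Efficiency and~\eqref{eq:pot} say that $z=P(N,v)$ solves
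\begin{equation}\label{eq:rec}
\sum_{i\in N}u_i^{-1}\Bigl(z-\alpha_iP(N-i,v)+\tfrac12\sum_{j\in N-i}c_{ij}\Bigr)=v(N).
\end{equation}
The $i$-th term is defined on an open interval $I_i$, which it maps increasingly onto $\R$. If $I=\bigcap_iI_i$ is non-empty, the left-hand side is an increasing homeomorphism from $I$ onto $\R$. The solution is then unique, continuous in the data and strictly increasing in $v(N)$.

If the scales are onto, then $I=\R$. For a pure system, $I_i=P(N-i,v)+u_i(\R)$. By induction,
\[
P(N-i,v)+P(N-j,v)-P(N-i-j,v)\in I_i\cap I_j.
\]
Finitely many pairwise intersecting intervals have a common point, so $I\ne\emptyset$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:class}}

\begin{proof}
(a)$\Rightarrow$(b): Every $(i,j)$-square with $x+y=w$ satisfies
\[
A_{(i,j)}(x,b)-A_{(j,i)}(w-x,a)=0.
\]
The left-hand side is continuous, strictly increasing in $x$, and strictly decreasing in $a$ and $w$. Two-player games show that its unique zero is $x=X_{ij}(a,b,w)$. This gives both pairwise consistency and regularity.

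(b)$\Leftrightarrow$(c): Clearly (c) implies (b). Assume (b), and put $B=N\setminus S$. We prove by induction on $|T|$ that
\begin{equation}\label{eq:red}
\psi_i(T,v_S)=\psi_i(T\cup B,v)\qquad(i\in T\subseteq S).
\end{equation}
Both sides, viewed as vectors indexed by $T$, have sum $v_S(T)$. By induction and pairwise consistency, their $(i,j)$-coordinates lie on the same path for every pair. If one vector were larger in some coordinate, it would be larger in all of them. Hence they are equal. The case $T=S$ is (c).

(b)$\Rightarrow$(d): Take the parameters from Lemma~\ref{lem:bc}, and evaluate~\eqref{eq:L} along an order of elimination. Suppose $i$ directly precedes $j$, and let $\rho$ be the product of the discounts of the earlier players. By~\eqref{eq:bc}, exchanging $i$ and $j$ changes the result by $(1-\rho)c_{ij}=0$. So the result does not depend on the order.

Let $P(N,v)$ be this result for $S=N$, and let $P(\emptyset,v)=0$. An order that starts with $i$ gives
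\[
P(N,v)=u_i(\psi_i(N,v))+\alpha_iP(N-i,v)-\tfrac12\sum_{j\in N-i}c_{ij},
\]
which is~\eqref{eq:pot}.

(d)$\Rightarrow$(a): Take $A_\pi=L_\pi$ and use~\eqref{eq:U}.
\end{proof}

In several proofs we describe games by their potentials. Fix a scaled Shapley value and a group $S$. Let $\D_S$ be the set of functions $f:2^S\to\R$ with $f(\emptyset)=0$ and
\[
f(T)-\alpha_if(T-i)+\tfrac12\sum_{j\in T-i}c_{ij}\in u_i(\R)\qquad\text{for all }i\in T\subseteq S.
\]
This is an open convex subset of $\R^{2^{|S|}-1}$. By~\eqref{eq:rec}, the map that sends $v$ to $T\mapsto P(T,v)$ is a bijection from the games on $S$ onto $\D_S$. We write $v_f$ for the game with potential $f$. Note that $U_S(S,v_f)=f(S)$.

\subsection*{Proof of Theorem~\ref{thm:group}}

\begin{proof}
For $S=\{i\}$ take $h_S=u_i^{-1}$. Let $|S|\ge2$. By~\eqref{eq:red}, eliminating $S$ produces the same numbers in $(N,v)$ and in $(S,v_S)$. Both $\varphi_S$ and $U_S$ are functions of these numbers, so we may assume $N=S$.

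Put $H(f)=\varphi_S(S,v_f)$. Each ordering of $S$ expresses $H(f)$ through the values of $f$ on one maximal chain of subsets. Every non-empty $T\subsetneq S$ is avoided by some such chain, so changing only $f(T)$ does not change $H$. Thus $H$ is locally constant on each convex slice $\{f\in\D_S:f(S)=z\}$. It follows that $H(f)=h_S(f(S))$ for a function $h_S$ on an open interval.

Increasing only $f(S)$ increases the first argument of $A_\pi$ continuously and leaves the others unchanged. Hence $h_S$ is continuous and strictly increasing.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\psi$ be efficient. Suppose every $X_{ij}$ is continuous, strictly increasing in $w$, injective in $a$, and satisfies $X_{ij}(a,b,a+b)=a$. Then $\psi$ is regular.
\end{lemma}

\begin{proof}
The difference $X_{ij}(a',b,w)-X_{ij}(a,b,w)$ has no zero on the connected set where $a'>a$. It is positive at $w=a'+b$. Indeed, player $j$ then receives $b$ when the worth of $i$ is $a'$, and more than $b$ when it is $a$. So the difference is positive everywhere.
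\end{proof}

\subsection*{Proof of Theorem~\ref{thm:anon}}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:class}. Assume that $\psi$ is HM-consistent, and drop the subscripts of $\Gamma$. Each $\Gamma(a,a)$ is the diagonal, and $(a,b)\in\Gamma(a,b)$.

Take $(x,y),(x',y')\in\Gamma(a,b)$. Consider the configuration with $a_1=a_3=a$, $a_2=b$ and
\[
(p_{12},p_{21})=(x,y),\qquad(p_{32},p_{23})=(x',y'),\qquad p_{13}=p_{31}=y'.
\]
Its first upper path is the diagonal. By Lemma~\ref{lem:cube}(i), for every $w$ the paths $\Gamma(x,x')$ and $\Gamma(y,y')$ share a point $(s,t)$ with $2s+t=w$.

If $y=y'$, it follows that $\Gamma(x,x')$ is the diagonal. Since it contains $(x,x')$, we get $x=x'$. So the second coordinate of every path is injective in $w$, and by symmetry so is the first. The difference $X(a,b,w')-X(a,b,w)$ thus has no zero on the connected set where $w'>w$. It is positive when $a=b$, so $X$ is strictly increasing in $w$.

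A path now has at most one point on each line $2s+t=w$. Hence $\Gamma(x,x')=\Gamma(y,y')$. Applying this to the points $(a,b)$ and $(x,y)$ of $\Gamma(a,b)$ gives $(a,x)\in\Gamma(b,y)$. Thus $a$ is determined by $b$, $x$ and $y$, that is, $X$ is injective in $a$.

By Lemma~\ref{lem:sign} and Theorem~\ref{thm:class}, $\psi$ is a scaled Shapley value. Putting $(x,y)=(a,b)$ in~\eqref{eq:bc} gives
\begin{equation}\label{eq:pure}
(1-\alpha_j)u_i(a)-(1-\alpha_i)u_j(b)=c_{ij}\qquad\text{for all }a,b.
\end{equation}
So the system is pure. Putting $a=b$ and $x=y$ in~\eqref{eq:bc} shows that the scales differ by constants. These constants can be absorbed into $P$.
\end{proof}

In the next three lemmas, $\varphi$ satisfies Singleton-Efficiency and Stability, and $\psi$ is the player value it extends.

\begin{lemma}\label{lem:pin}
Let $(N,v)$ and $(S,\bar v)$ be games with $S\subseteq N$. Then $\bar v$ has an extension to $N$ for which every stable assignment places all of $N\setminus S$ in the first project.
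\end{lemma}

\begin{proof}
Choose $K>0$ such that $-K/|N|$ is below every payoff $\psi_i(T,v)$. Give worth $-K$ to every coalition that meets $N\setminus S$. If such a coalition occupies the second project, one of its members receives at most $-K/|N|$ and gains by moving.
\end{proof}

\begin{lemma}\label{lem:reverse}
(i) If $(x,y)\in\Gamma_{ij}(a,b)$, then $(x-a)(y-b)\ge0$.

(ii) If $(a,b,x,y)$ is an $(i,j)$-square and $\varepsilon\mapsto X_{ij}(x+\varepsilon,y-\varepsilon,a+b)$ is continuous at $0$, then $(a,b)\in\Gamma_{ij}(x,y)$.
\end{lemma}

\begin{proof}
Let $(a,b,x,y)$ be a square arising in $(N,v)$, and let $(x',y')\in\Gamma_{ij}(a',b')$. We claim that the inequalities
\begin{equation}\label{eq:cycle}
a'>x,\qquad y'>b,\qquad a>x',\qquad y>b'
\end{equation}
cannot all hold. Apply Lemma~\ref{lem:pin} to $S=\{i,j\}$ and the game with worths $a'$, $b'$ and $x'+y'$. Four assignments remain. Under~\eqref{eq:cycle}, player $i$ gains by moving whenever she is with $j$, and $j$ gains by moving whenever they are apart. This contradicts Stability. Exchanging the players shows that the four reversed inequalities cannot all hold either.

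For (i), take $(a',b',x',y')=(a,b,x,y)$.

For (ii), take $a'=x+\varepsilon$, $b'=y-\varepsilon$ and $x'+y'=a+b$. If $X_{ij}(x,y,a+b)<a$, then~\eqref{eq:cycle} holds for small $\varepsilon>0$. If $X_{ij}(x,y,a+b)>a$, the reversed inequalities hold for small $\varepsilon<0$.
\end{proof}

\begin{lemma}\label{lem:order}
Suppose $\psi$ is a pure scaled Shapley value and $|S|\ge2$. Suppose also that $\varphi_R$ is a strictly increasing function of $U_R$ for every non-empty $R\subsetneq S$. Then
\[
U_S(N,v)<U_S(N',v')\quad\text{implies}\quad\varphi_S(N,v)\le\varphi_S(N',v').
\]
\end{lemma}

\begin{proof}
For $f:2^S\to\R$ with $f(\emptyset)=0$, define the mirror image $f^*(T)=f(S)-f(S\setminus T)$. This is a linear involution with $f^*(S)=f(S)$. It preserves $\D_S$, because every increment $f^*(T)-f^*(T-i)$ is an increment of $f$ for the same player.

Let $\nu(T)=|T|$. For non-empty $R\subsetneq S$, let $e_R$ equal $1$ at $R$ and $0$ elsewhere. Then $\nu^*=\nu$ and $e_{S\setminus R}^*=-e_R$. As before, put $H(f)=\varphi_S(S,v_f)$.

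\emph{Step 1: comparison with mirror images.}
Given $(N,v)$, let $B=N\setminus S$ and $f(T)=P(B\cup T,v)-P(B,v)$. Then $f\in\D_S$ and $f(S)=U_S(N,v)$.

Take any $d$ with $f+d\in\D_S$. Apply Lemma~\ref{lem:pin} with the second project $v_{(f+d)^*}$. Some stable assignment has the form $(B\cup T,\,S\setminus T)$ with $T\subseteq S$. The total potential of such an assignment is
\[
P(B,v)+f(T)+(f+d)^*(S\setminus T)=P(B,v)+(f+d)(S)-d(T).
\]
By hypothesis, a proper subgroup of $S$ therefore gains by moving exactly when its move decreases $d(T)$.

First let $d=\varepsilon\nu+te_R$, with $\varepsilon>0$ and $t\ge0$. If $\emptyset\ne T\subsetneq S$, then $T$ gains by moving. If $T=S$, choose $i\in S$ with $\{i\}\ne R$; then $S-i$ gains by moving. So $T=\emptyset$ is stable. In particular $S$ does not gain by moving, which gives
\begin{equation}\label{eq:up}
\varphi_S(N,v)\le H\bigl((f+\varepsilon\nu+te_R)^*\bigr).
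\end{equation}
Next let $d=-\varepsilon\nu$. For every $T\ne S$ some player gains by moving. So $T=S$ is stable, and
\begin{equation}\label{eq:down}
\varphi_S(N,v)\ge H\bigl((f-\varepsilon\nu)^*\bigr).
\end{equation}

\emph{Step 2: $H$ is ordered by $f(S)$.}
Apply~\eqref{eq:up} twice with $N=S$, first with $te_R$ and then with $t'e_{S\setminus R}$. This gives
\[
H(f)\le H\bigl(f+2\varepsilon\nu+(t-t')e_R\bigr),
\]
provided that the intermediate and final points lie in $\D_S$. The coefficient $t-t'$ can be any real number.

Let $f,\tilde f\in\D_S$ with $f(S)<\tilde f(S)$. The difference $\tilde f-f$ is a sum of vectors $2\varepsilon\nu+t_Re_R$, one for each non-empty $R\subsetneq S$. Indeed, choose $\varepsilon>0$ to match the coordinate $S$, and then choose each $t_R$ to match the coordinate $R$. Divide these steps by a large integer $M$ and run through them $M$ times. All intermediate points are within $O(1/M)$ of the segment from $f$ to $\tilde f$, so they lie in the open convex set $\D_S$. Hence $H(f)\le H(\tilde f)$.

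\emph{Step 3: conclusion.}
Let $f$ and $f'$ correspond to $(N,v)$ and $(N',v')$. For small $\varepsilon>0$, \eqref{eq:up}, Step 2 and~\eqref{eq:down} give
\[
\varphi_S(N,v)\le H\bigl((f+\varepsilon\nu)^*\bigr)\le H\bigl((f'-\varepsilon\nu)^*\bigr)\le\varphi_S(N',v').\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:union}}

\begin{proof}
$\Leftarrow$: The Union Shapley value extends $SV$, and $P(T,v)=v(T)$ in additive games. Stability follows from Proposition~\ref{prop:suff}.

$\Rightarrow$: We first show that $\psi=SV$. Consider a game on $\{i,j\}$ with individual worths $a,b$ and payoffs $x,y$. Let $z$ be the value of the pair.

Suppose $x+y\ge a+b$. By Lemma~\ref{lem:reverse}(i), $x\ge a$ and $y\ge b$. Take as the second project the additive game with individual worths $s,t$. There the players always have values $s$ and $t$, and the pair has value $s+t$. Let $\varepsilon>0$.
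\begin{itemize}
\item For $(s,t)=(x+\varepsilon,b+\varepsilon)$, player $i$ always prefers the second project, and $j$ then follows her. So placing both there is stable, and $z\le x+b+2\varepsilon$.
\item For $(s,t)=(a-\varepsilon,y-\varepsilon)$, player $i$ always prefers the first project, and $j$ then follows her. So $z\ge a+y-2\varepsilon$.
\end{itemize}
Thus $a+y\le x+b$. Exchanging the players gives the opposite inequality. We have shown that
\begin{equation}\label{eq:std}
X_{ij}(a,b,w)=\tfrac12(w+a-b)
\end{equation}
whenever $w\ge a+b$.

Suppose now that $x+y<a+b$. Then~\eqref{eq:std} applies to $X_{ij}(x+\varepsilon,y-\varepsilon,a+b)$ for all $\varepsilon$. Lemma~\ref{lem:reverse}(ii) gives $(a,b)\in\Gamma_{ij}(x,y)$, and so $x-a=y-b$. Hence~\eqref{eq:std} holds for all $w$. Lemma~\ref{lem:reverse}(ii) now applies to every square and gives $x-a=y-b$. Therefore $\psi=SV$.

We prove $\varphi_S=US_S$ by induction on $|S|$. Let $|S|\ge2$. For every real $r$, there is an additive game on $S$ in which both $\varphi_S$ and $US_S$ equal $r$. By Lemma~\ref{lem:order}, $\varphi_S(N,v)\le r$ for all $r>US_S(N,v)$, and $\varphi_S(N,v)\ge r$ for all $r<US_S(N,v)$. So the two values are equal.
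\end{proof}

\subsection*{Proof of Corollary~\ref{cor:semi}}

\begin{proof}
Let $\Lambda v$ be the game with dividends $|T|p_{|T|}\Delta_v(T)$. The map $\Lambda$ is a bijection on the games of each player set. It commutes with restriction, fixes additive games, and satisfies $\psi(N,v)=SV(N,\Lambda v)$. Hence $\varphi$ extends $\psi$ and satisfies the two axioms exactly when $(N,v)\mapsto\varphi(N,\Lambda^{-1}v)$ extends $SV$ and satisfies them. By Theorem~\ref{thm:union}, this means $\varphi_S(N,v)=US_S(N,\Lambda v)$. This is the sequential extension of $\psi$ under addition.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
$\Leftarrow$: This follows from Propositions~\ref{prop:exist} and~\ref{prop:suff}.

$\Rightarrow$: Let $(a,b,x,y)$ be an $(i,j)$-square. By Continuity and Lemma~\ref{lem:reverse}(ii), $(a,b)\in\Gamma_{ij}(x,y)$. So $(x,y,a,b)$ is also a square, and a second application gives $(x,y)\in\Gamma_{ij}(a,b)$. Thus $\psi$ is pairwise consistent.

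By Responsiveness, both coordinates strictly increase along paths. The relation $(a,b)\in\Gamma_{ij}(x,y)$ therefore determines $a$ from $b$, $x$ and $y$, so $X_{ij}$ is injective in $a$. Lemma~\ref{lem:reverse}(i) gives $X_{ij}(a,b,a+b)=a$. By Lemma~\ref{lem:sign} and Theorem~\ref{thm:class}, $\psi$ is a scaled Shapley value. Equation~\eqref{eq:pure} holds again, so the system is pure.

We obtain the functions $h_S$ by induction on $|S|$, starting from $h_{\{i\}}=u_i^{-1}$. Let $|S|\ge2$, and suppose $U_S(N,v)\le U_S(N',v')$. Increasing $v'(N')$ by $\varepsilon>0$ makes this inequality strict. Apply Lemma~\ref{lem:order} and let $\varepsilon\to0$. By Continuity, $\varphi_S(N,v)\le\varphi_S(N',v')$. Hence $\varphi_S=h_S(U_S)$ for a non-decreasing function $h_S$.

Finally, vary only $v(N)$ in any game. Both $U_S$ and $\varphi_S$ are continuous and strictly increasing in this worth. So $h_S$ is continuous and strictly increasing near every point of its domain, which completes the induction.
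\end{proof}

\end{document}
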